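\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Graph Denoising for Contextual Bandits:\\
Minimax Regret beyond the Davis--Kahan Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

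\begin{abstract}
A bandit whose arms are the $n$ nodes of a graph can explore in the span of $k$ low-frequency Laplacian eigenvectors. If the Laplacian is observed with noise of operator norm $\eps$, the known guarantee pays the Davis--Kahan price $\eps/\Delta$ in every round, where $\Delta$ is the eigengap. We show that under random noise this is not the statistical limit. We give one estimator that recovers the Laplacian resolvent of \emph{every} graph, at every scale $\Lambda$, with an error whose $r$-th singular value is $\wt O(\sqrt{\eps/\Lambda}\,r^{-1/4})$. It follows that the minimax error for the bottom-$k$ eigenspace, averaged over its $r$ worst directions, is
\[
\psi_r=\min\{\eps,\ \sqrt{\eps\lambda_{k+1}}\,r^{-1/4}\}/\Delta
\]
up to logarithms, when this is below one. We prove that $\psi_r$ is also the minimax per-round price of graph noise for rewards spread over $r$ directions, with random candidate sets of bounded size. At $r=1$ this supplies the lower bound that Mondal, Shihab and Sharma left open. At $r=k$, with a constant relative gap, the tolerable noise grows by a factor of about $\sqrt k$. On graphs with roughly uniform local spectrum, the same gain holds for every bounded smooth reward, with no eigengap. Our estimator takes exponential time. Under the planted clique conjecture, no polynomial-time learner matches its regret.
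\end{abstract}

\section{Introduction}

Recommender systems often come with a similarity graph on their items, and rewards tend to vary slowly along it. Mondal, Shihab and Sharma \cite{mss} exploit this by running a linear bandit on the first $k$ Laplacian eigenvectors. In practice the graph is noisy. Their analysis charges for this through the Davis--Kahan theorem, which gives a regret term proportional to $T\eps/\Delta$ and requires $\eps\le\Delta/4$. They ask whether this dependence has a matching lower bound.

The requirement is severe. If the edges and non-edges of a $D$-regular graph are flipped at a constant rate, then $\eps\asymp\sqrt n/D$, so the guarantee is empty unless $D\gtrsim\sqrt n$. For an arbitrary $k$-dimensional signal subspace nothing better is possible \cite{caizhang}. But a Laplacian eigenspace is not arbitrary. Describing a general subspace takes about $nk$ numbers. Every graph has a spectral sparsifier with $O(n)$ edges \cite{bss}, so its whole spectral structure is described, to constant relative accuracy, by $O(n\log n)$ bits.

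We turn this observation into an estimator and show that the resulting rate is optimal. The estimator never sparsifies the observed graph. It uses pairs of sparse graphs to generate a small family of linear tests, and returns a Laplacian that passes all of them. It assumes no block model, latent geometry or low rank.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Denoising every graph.} The error of our estimated resolvent has singular values that decay like $r^{-1/4}$, at all scales simultaneously (Theorem~\ref{thm:denoise}). This gives the minimax rate for Laplacian eigenspaces, in norms ranging from the operator norm to the normalized Frobenius norm (Theorem~\ref{thm:eigen}).
\item \textbf{Minimax regret.} We determine the joint dependence of the regret on the noise, the gap, the frequency scale and the spread of the reward, up to logarithms (Theorem~\ref{thm:regret}).
\item \textbf{Worst-case smooth rewards.} If the local spectrum is roughly uniform, the noise costs no more than adding $\wt O(\eps/\sqrt k)$ to the Dirichlet energy of the reward. One estimated subspace serves all bounded rewards (Theorem~\ref{thm:smooth}).
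\item \textbf{A computational barrier.} Assuming planted clique is hard, efficient learners can be polynomially suboptimal once $\eps/\Delta$ is any fixed positive power of $n$ (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Related Work}

\paragraph{Spectral and misspecified bandits.}
Spectral bandits \cite{valko} assume that the graph is known exactly. A wrong feature subspace leads to a misspecified linear bandit \cite{lsw,fr}. The closest work is \cite{mss}, which bounds the misspecification by Davis--Kahan and permits arbitrary perturbations and candidate sets. Our improvement uses the randomness of the noise. The online part of our algorithm is standard: it is SquareCB \cite{fr} with the Vovk--Azoury--Warmuth forecaster \cite{cbl}.

\paragraph{Eigenspace estimation.}
Refinements of the Davis--Kahan theorem \cite{dk} use only population gaps \cite{yws} or exploit random noise \cite{ovw}. They analyze the eigenvectors of the observed matrix. Cai, Li and Ma \cite{clm} relate minimax rates for constrained subspaces to metric entropy, with applications to sparse, nonnegative and two-cluster singular vectors. We follow that principle for a different constraint, namely being an eigenspace of some graph. Minimax rates for Laplacians on manifolds \cite{glv,cd} concern the error caused by sampling points.

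\paragraph{Planted models.}
Recovery beyond the spectral threshold is known for specific planted structures, including many small clusters \cite{chenxu} and dense cycles \cite{mwz}. Theorem~\ref{thm:denoise} shows that the phenomenon needs no planted structure, and gives its rate over all graphs.

\paragraph{Sparsifiers and minimum-distance estimation.}
We use the sparsification theorem of Batson, Spielman and Srivastava \cite{bss} as a covering bound. Generating tests from pairs of net points is Yatracos's idea \cite{yatracos}. Using sparse objects as a net appears in private data release \cite{blr}. The commutator identity behind Theorem~\ref{thm:smooth} is a sum rule of the kind used for eigenvalue inequalities \cite{hs}. The lower bounds follow Assouad's method. To our knowledge, the relative rank-$r$ tests, the $r^{-1/4}$ rate and the matching construction are new.

\section{Setup and Algorithm}

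\paragraph{Graph and Laplacian.}
Let $n\ge3$. Let $\LL_n$ be the set of matrices $L=\sum_i b_ib_i^\top$ with $\norm L\le2$, where each $b_i\in\R^n$ has at most two nonzero entries. It contains the normalized Laplacian of every weighted graph with adjacency matrix $A$ and positive degrees $d_u$, because that Laplacian equals
\[
\sum_{u<v}A_{uv}\Big(\frac{e_u}{\sqrt{d_u}}-\frac{e_v}{\sqrt{d_v}}\Big)\Big(\frac{e_u}{\sqrt{d_u}}-\frac{e_v}{\sqrt{d_v}}\Big)^{\!\top}.
\]
It also contains $I-A/D$ whenever all degrees are at most $D$. Write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $L$, $u_j$ for its eigenvectors, and $\Pi_k$ for the projector onto the first $k$. The low-pass filter at scale $\Lambda>0$ is the resolvent
\[
R_\Lambda(L)=\Lambda(L+\Lambda I)^{-1}.
\]
Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of $X$. We use the unitarily invariant norms
\[
\norm X_{[r]}=\Big(\frac1r\sum_{i\le r}\sigma_i(X)^2\Big)^{1/2}.
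\]
Constants $c,C$ are universal, and $c_m,C_m$ depend only on the candidate-set size $m$. The notation $\wt O$ hides powers of $\log(nT)$ and factors depending on $m$.

\paragraph{Graph noise.}
The learner sees $\wh L=L+W$ once, before play begins.

\begin{assumption}[Random noise]\label{ass:noise}
$W$ is symmetric, and for a known $\eps\ge1/n$ and all symmetric $Q$,
$\E\exp\ip{W,Q}\le\exp(\eps^2\norm Q_F^2/(2n))$.
\end{assumption}

\emph{Gaussian noise} means that $W$ has density proportional to $\exp(-n\norm W_F^2/(2\eps^2))$, in which case $\norm W\asymp\eps$. Edge flips are also covered. Let $L=I-A/D$ for a simple graph, and flip each pair of nodes independently with known probability $p<1/2$. By Hoeffding's lemma, the unbiased estimate of $L$ satisfies the assumption with $\eps=\sqrt n/((1-2p)D)$.

\paragraph{Bandit interaction.}
The mean rewards form a vector $\theta\in\R^n$. Each round offers a list $\mathcal A_t$ of $m\ge2$ independent uniformly random nodes. The learner picks $a_t\in\mathcal A_t$ and sees $y_t$, which is $\theta_{a_t}$ plus conditionally centered $1$-sub-Gaussian noise. The regret is
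\[
\Reg(T)=\E\sum_{t\le T}\Big(\max_{a\in\mathcal A_t}\theta_a-\theta_{a_t}\Big).
\]
We allow $\theta$ to be random, with a law that may depend on $L$. It is independent of $W$ and of the candidate sets.

\paragraph{Algorithm.}
Lemma~\ref{lem:net} constructs, for each $\eta\in(0,1]$, a fixed set $\NN_\eta$ of sparse positive semidefinite matrices that approximates $\LL_n$ to relative accuracy $\eta$. We form one test for each $r\in[n]$, each $\eta=2^{-j}\in[n^{-1/2},1]$, and each pair $H,H'\in\NN_\eta$. Put
\[
\Lambda_{r,\eta}=\frac{\eps}{\eta^2}\sqrt{\frac{\log n}{r}},\qquad
S=H+H'+2\Lambda_{r,\eta}I,\qquad X=S^{-1/2}(H-H')S^{-1/2}.
\]
Let $(\mu_i,v_i)$ be the eigenpairs of $X$ in decreasing order of $|\mu_i|$. The test matrix is
\[
Q=\sum_{i\le r}\operatorname{sign}(\mu_i)\,S^{-1/2}v_iv_i^\top S^{-1/2}.
\]
For a large universal constant $C_0$, define
\[
\mathcal C=\big\{L'\in\LL_n:\ \norm{\wh L-L'}\le6\eps,\ \ |\ip{\wh L-L',Q}|\le C_0r\eta\ \text{ for every test}\big\}.
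\]
The estimate $\wt L$ is the point of $\mathcal C$ with least Frobenius norm, or $0$ if $\mathcal C$ is empty. It depends only on $\wh L$ and $\eps$. Write $\wt\Pi_k$ for its bottom-$k$ projector.

\begin{algorithm}[t]
\caption{Denoise, project and play}\label{alg}
\textbf{Input}: $\wh L$; noise level $\eps$; dimension $k$; rate $\gamma>0$
\begin{algorithmic}[1]
\STATE Compute $\wt L$ and let $V$ be the range of $\wt\Pi_k$.
\STATE Take an orthonormal basis $U$ of $V$ and set $z_a=\sqrt n\,U^\top e_a$.
\FOR{$t=1,\dots,T$}
\STATE For $a\in\mathcal A_t$, predict $\wh y_a=z_a^\top\big(I+z_az_a^\top+\sum_{i<t}z_{a_i}z_{a_i}^\top\big)^{-1}\sum_{i<t}y_iz_{a_i}$.
\STATE Play $a$ with probability $p_a=1/(\mu+2\gamma(\max_{a'}\wh y_{a'}-\wh y_a))$, where $\mu\in[1,m]$ normalizes.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theory}

The results move from the graph to its eigenspaces and then to regret. Table~\ref{tab} lists the cost of noise in each setting. All proofs are in Appendix~\ref{app:proofs}.

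\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Target & Condition & Cost of graph noise, up to logarithms\\
\midrule
Resolvent (Thm.~\ref{thm:denoise}) & none & $\min\{\eps/\Lambda,\sqrt{\eps/\Lambda}\,r^{-1/4}\}$\\
Eigenspace (Thm.~\ref{thm:eigen}) & gap $\Delta$, $\lambda_{k+1}\le\Lambda$ & $\psi_r$, optimal\\
Regret (Thm.~\ref{thm:regret}) & same, spread $r$ & $\psi_rT$, optimal\\
Regret (Thm.~\ref{thm:smooth}) & uniform local spectrum & $\sqrt{\eps/\Lambda}\,k^{-1/4}\,T$, optimal threshold\\
\bottomrule
\end{tabular}
\caption{The four guarantees. The Davis--Kahan theorem gives $\eps/\Delta$ in place of $\psi_r$.}\label{tab}
\end{table}

\subsection{Denoising an arbitrary graph}

\begin{theorem}[Decay of the error spectrum]\label{thm:denoise}
Let $L\in\LL_n$ and suppose Assumption~\ref{ass:noise} holds. With probability at least $1-e^{-n}$, for all $r\in[n]$ and all $\Lambda>0$,
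\[
\sigma_r\big(R_\Lambda(\wt L)-R_\Lambda(L)\big)\le C\min\Big\{\frac\eps\Lambda,\ \sqrt{\frac\eps\Lambda}\Big(\frac{\log n}{r}\Big)^{1/4}\Big\}.
\]
The same bound holds with $\norm\cdot_{[r]}$ in place of $\sigma_r$.
\end{theorem}

A Gaussian noise matrix has about $n$ singular values of order $\eps$. After denoising, the filter is accurate outside $r$ directions at every scale $\Lambda\gg\eps\sqrt{\log n/r}$.

\begin{corollary}[Eigenspaces]\label{cor:eigen}
On the same event, for all $r\in[n]$ and $k\le k'<n$ with $\lambda_{k'+1}>\lambda_k$,
\[
\norm{(I-\wt\Pi_{k'})\Pi_k}_{[r]}\le C(\log n)^{1/4}\,
\frac{\min\{\eps,\sqrt{\eps\lambda_{k'+1}}\,r^{-1/4}\}}{\lambda_{k'+1}-\lambda_k}.
\]
\end{corollary}

Taking $k'>k$ removes the need for a gap between consecutive eigenvalues.

\subsection{Minimax eigenspace estimation}

\begin{assumption}[Gap and scale]\label{ass:gap}
$L\in\LL_n$ has $\lambda_{k+1}\le\Lambda$ and $\lambda_{k+1}-\lambda_k\ge\Delta$, where $4\le k\le n/8$ and $0<4\Delta\le\Lambda\le1$.
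\end{assumption}

For $r\in[k]$ define
\[
\psi_r=\frac1\Delta\min\big\{\eps,\ \sqrt{\eps\Lambda}\,r^{-1/4}\big\}.
\]

\begin{theorem}[Minimax eigenspace error]\label{thm:eigen}
For $r\in[k]$, with the supremum over Assumptions~\ref{ass:noise} and~\ref{ass:gap},
\[
c\min\{\psi_r,(\log n)^{-1/2}\}\ \le\ \inf_{\wh\Pi}\sup\big(\E\norm{\wh\Pi-\Pi_k}_{[r]}^2\big)^{1/2}\ \le\ C\min\{(\log n)^{1/4}\psi_r,1\}.
\]
The lower bound holds for Gaussian noise and normalized Laplacians of regular weighted graphs.
\end{theorem}

Suppose $\Delta\asymp\Lambda$ and $r=k$. For $\eps\le\Lambda/\sqrt k$ the Davis--Kahan rate is optimal. For larger noise it is not, and consistent estimation remains possible until $\eps$ reaches about $\Lambda\sqrt k$. In the edge-flip example with a constant gap, the required degree falls from $\sqrt n$ to $\sqrt{n\log n/k}$.

\subsection{Main result: minimax regret with a noisy graph}

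\begin{assumption}[Reward with spread $r$]\label{ass:reward}
$\E\norm\theta_\infty^2\le1$, $\ \E\norm{(I-\Pi_k)\theta}_2^2\le n\zeta^2$, and $\E\,\theta\theta^\top\preceq(n/r)I$, where $r\in[k]$.
\end{assumption}

For $r=1$ the last condition follows from the first, so fixed worst-case rewards are included. A reward with centered independent coefficients of equal variance on $u_1,\dots,u_k$ satisfies it with $r=k$.

\begin{theorem}[Minimax regret]\label{thm:regret}
Let $\Reg^\star(T)$ be the minimax regret under Assumptions~\ref{ass:noise}--\ref{ass:reward}, with known parameters, and put
\[
\mathfrak R=\min\big\{T,\ \sqrt{nT},\ \sqrt{kT}+(\zeta+\psi_r)T\big\}.
\]
Then
\[
\frac{c_m}{\sqrt{\log n}}\,\mathfrak R\ \le\ \Reg^\star(T)\ \le\ C_m\log(nT)\,\mathfrak R.
\]
Algorithm~\ref{alg}, run in dimension $k$ or $n$, attains the upper bound. The lower bound holds for Gaussian noise and normalized Laplacians of regular weighted graphs.
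\end{theorem}

The terms other than $\psi_rT$ come from standard arguments. For $r=1$ we have $\psi_1\le\eps/\Delta$, with equality when $\eps\le\Lambda$. So the dependence on $\eps/\Delta$ in \cite{mss} is necessary in the worst case, even for random noise. For $r>(\Lambda/\eps)^2$ it is not the right dependence.

\subsection{Worst-case smooth rewards without an eigengap}

The gain does not require a random reward if the low frequencies are present at every node. Define
\[
N_v(\lambda)=\sum_{j:\lambda_j<\lambda}u_j(v)^2,\qquad
\EE(\theta)=\frac1{2n}\sum_{u,v}|L_{uv}|(\theta_u-\theta_v)^2 .
\]
For a regular graph, $\EE(\theta)=\theta^\top L\theta/n$.

\begin{assumption}[Uniform local spectrum]\label{ass:local}
For known $k$, $\kappa\ge1$ and $0<\Lambda\le\lambda_{k+1}$, every node $v$ has $N_v(\Lambda)\le\kappa k/n$ and $N_v(\Lambda/2)\ge k/(\kappa n)$.
\end{assumption}

\begin{theorem}[One subspace for all smooth rewards]\label{thm:smooth}
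\emph{(a)} Under Assumptions~\ref{ass:noise} and~\ref{ass:local}, one can compute from $\wt L$ a subspace $V$ of dimension at most $2k$ with the following property. With probability at least $1-e^{-n}$, for all $\theta\in[-1,1]^n$,
\[
\frac1n\dist(\theta,V)^2\le\frac{C\kappa^2}{\Lambda}\Big(\EE(\theta)+\eps\sqrt{\frac{\log n}{k}}\Big).
\]
If $\EE(\theta)\le\EE_0$ for a known $\EE_0$, Algorithm~\ref{alg} run in $V$ has regret
\[
\wt O\Big(\sqrt{kT}+\kappa T\sqrt{(\EE_0+\eps/\sqrt k)/\Lambda}\Big).
\]
\emph{(b)} Let $k\ge4$ be an even proper divisor of $n$, and let $\Lambda\le1$. If $\eps\ge C_m\Lambda\sqrt k$ and $T\le c_mn$, every learner has regret at least $c_mT$ on some instance with $\kappa=1$ and $\EE(\theta)=0$.
\end{theorem}

The term $\EE(\theta)/\Lambda$ is the usual truncation bound for the \emph{exact} eigenspace. On a vertex-transitive graph, $nN_v(\lambda)$ counts the eigenvalues below $\lambda$, so the assumption is a doubling condition on this count. For example, take a ring with each node joined to its $D\le cn$ nearest neighbors. It has $\Lambda=1/2$, $k\asymp n/D$ and $\kappa=O(1)$. Under constant-rate flips the noise term is $O(\sqrt{\log n/D})$, which vanishes once $D\gg\log n$.

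\subsection{The computational barrier}

The \emph{planted clique conjecture} \cite{jerrum,aks} concerns any fixed $\tau\in(0,1/2)$. It says that no randomized polynomial-time test distinguishes $G(N,1/2)$ from the same graph with a planted clique of size $\lceil N^{1/2-\tau}\rceil$, with total error at most $1/2$ for all large $N$.

\begin{theorem}[Efficient learners are suboptimal]\label{thm:hard}
Assume this conjecture, and fix $0<\omega\le1/16$ and $0<\tau<\omega/7$. For each large $N$ there is a family of instances satisfying Assumptions~\ref{ass:noise}--\ref{ass:reward}, with $m=2$, edge flips at rate $1/3$, $\Lambda=1$, $\Delta=1/4$, $r=k$, and
\[
n\asymp N^{1+2\omega+3\tau},\qquad \eps\asymp N^{\omega+5\tau/2},\qquad T=\lfloor N^{7/8}\rfloor.
\]
On this family Algorithm~\ref{alg} has regret $\wt O(TN^{-\omega})$, but no polynomial-time learner has regret $o(TN^{-6\tau})$.
\end{theorem}

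With $\omega=1/16$, this separates $\wt O(T^{13/14})$ from $T^{1-7\tau}$ for arbitrarily small $\tau$. With small $\omega$, it shows that a polynomial gap opens just above the Davis--Kahan threshold.

\section{Conclusion}

Because every graph has a short spectral description, its eigenspaces can be learned from more noise than generic subspaces can. The exact price of that noise is $\psi_r$, up to logarithms, for estimation and for regret. The Davis--Kahan price $\eps/\Delta$ remains the right one for a single worst-case direction. For spread rewards, and for smooth rewards on graphs with uniform local spectrum, the statistical threshold is larger by a factor of about $\sqrt k$. For spread rewards, the planted clique conjecture implies that efficient learners cannot in general realize this gain.

\appendix

\section{Proofs}\label{app:proofs}

We use three published results.
\begin{itemize}
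\item \emph{Sparsification} \cite[Theorem 3.1]{bss}, applied on the range of $L$. If $L=\sum_ib_ib_i^\top$ is $n\times n$ and $d>1$, there are weights $w_i\ge0$, at most $dn$ of them nonzero, with
\[
L\preceq\sum_iw_ib_ib_i^\top\preceq\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2L.
\]
\item \emph{The $\sin\Theta$ theorem} \cite{dk}. Let $P,P'$ project onto spans of eigenvectors of symmetric matrices $B,B'$. If the two sets of eigenvalues lie in half-lines at distance $x>0$, then $\norm{PP'}\le\norm{B-B'}/x$ in every unitarily invariant norm.
\item \emph{Online regression} \cite[Theorem 11.8]{cbl}. In dimension $k$, with $\norm{z_a}_2^2\le n$, the predictions in Algorithm~\ref{alg} have total squared loss at most that of any fixed $w$ plus $\norm w_2^2+k\log(1+nT)\max_ty_t^2$.
\end{itemize}

\subsection{The estimator}

\begin{lemma}[Sparse net]\label{lem:net}
For $\eta\in(0,1]$ there is a set $\NN_\eta$ of positive semidefinite matrices with $\log|\NN_\eta|\le Cn\eta^{-2}\log n$ such that every $L\in\LL_n$ has some $H\in\NN_\eta$ with
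\begin{equation}\label{eq:net}
|x^\top(L-H)x|\le\eta\,x^\top(H+\Lambda I)x\qquad\text{for all $x$ and all $\Lambda\ge n^{-2}/\eta$.}
\end{equation}
\end{lemma}

\begin{proof}
Sparsify with $d=\lceil64/\eta^2\rceil$. The result $H_0$ has at most $dn$ nonzero entries above the diagonal, has norm at most $4$, and satisfies
\[
0\preceq H_0-L\preceq(4/\sqrt d)H_0\preceq(\eta/2)H_0.
\]
There are at most $n^{2dn}$ supports. Each support spans a space of dimension at most $(d+1)n$. By volume comparison, the positive semidefinite matrices of norm at most $4$ in that space contain an operator-norm $n^{-2}/2$-net of size at most $(1+16n^2)^{(d+1)n}$. Let $\NN_\eta$ be the union of these nets. The point $H$ nearest to $H_0$ satisfies $|x^\top(L-H)x|\le\eta\,x^\top Hx+n^{-2}\norm x_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:denoise}]
\emph{Sketch.} The truth passes every test. Two Laplacians that both pass the test built from their own sparsifiers cannot differ, in relative terms, in $r$ directions.

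\emph{The truth is feasible.} A $1/4$-net of the sphere gives $\Pr(\norm W>6\eps)\le2\cdot9^ne^{-9n/2}\le e^{-n}/2$. Each test has $\norm Q_F\le\sqrt r/(2\Lambda_{r,\eta})$. Hence $\ip{W,Q}$ is sub-Gaussian with variance proxy $r^2\eta^4/(4n\log n)$, and
\[
\Pr\big(|\ip{W,Q}|>C_0r\eta\big)\le2\exp(-2C_0^2n\eta^{-2}\log n).
\]
For large $C_0$, a union bound over the $|\NN_\eta|^2$ pairs and over $(r,\eta)$ shows that $L\in\mathcal C$ with probability at least $1-e^{-n}$. We work on this event, so $\wt L\in\mathcal C$ too.

\emph{Scales on the grid.} Fix $(r,\eta)$ and put $\Lambda=\Lambda_{r,\eta}$. Since $\eps\ge1/n$, we have $\Lambda\ge n^{-2}/\eta$. Let $H,H'$ satisfy \eqref{eq:net} for $L,\wt L$ respectively, and let $S,X,Q$ belong to this pair. Put $x_i=S^{-1/2}v_i$, so that $x_i^\top Sx_i=1$. Then
\begin{align*}
r\sigma_r(X)\le\ip{H-H',Q}
&\le|\ip{L-\wt L,Q}|+\sum_{i\le r}\big(|x_i^\top(H-L)x_i|+|x_i^\top(H'-\wt L)x_i|\big)\\
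&\le2C_0r\eta+\eta\sum_{i\le r}x_i^\top Sx_i=(2C_0+1)r\eta.
\end{align*}
We have $H+\Lambda I=\frac12S^{1/2}(I+X)S^{1/2}$ and $H'+\Lambda I=\frac12S^{1/2}(I-X)S^{1/2}$. Thus $\norm X<1$ and
\[
R_\Lambda(H)-R_\Lambda(H')=-4\Lambda\,S^{-1/2}X(I-X^2)^{-1}S^{-1/2}.
\]
Since $\norm{S^{-1}}\le1/(2\Lambda)$, the $r$-th singular value of this matrix is at most $2\sigma_r(X)/(1-\sigma_r(X)^2)$. It is also at most $1$, so it is at most $3\sigma_r(X)$.

By \eqref{eq:net}, $L+\Lambda I$ lies between $(1\pm\eta)(H+\Lambda I)$. Inverting gives
\[
-\eta R_\Lambda(H)\preceq R_\Lambda(L)-R_\Lambda(H)\preceq\eta R_\Lambda(L),
\]
so $\norm{R_\Lambda(L)-R_\Lambda(H)}\le\eta$. The same holds for $\wt L$ and $H'$. Weyl's inequality now yields
\begin{equation}\label{eq:grid}
\sigma_r\big(R_\Lambda(\wt L)-R_\Lambda(L)\big)\le(6C_0+5)\eta .
\end{equation}

\emph{All scales.} For any $\Lambda>0$, put
\[
E_\Lambda=R_\Lambda(\wt L)-R_\Lambda(L)=\Lambda(\wt L+\Lambda I)^{-1}(L-\wt L)(L+\Lambda I)^{-1}.
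\]
This gives $\norm{E_\Lambda}\le12\eps/\Lambda$, which is the first bound. Let $\eta_0=\sqrt{\eps/\Lambda}\,(\log n/r)^{1/4}$. If $\eta_0>1$, the second bound is trivial. If $\eta_0<n^{-1/2}$, it follows from the first, because $\eps/\Lambda\le\eta_0^2\sqrt n\le\eta_0$.

Otherwise choose a grid value $\eta\in[\eta_0,2\eta_0]$. Then $\Lambda'=\Lambda_{r,\eta}\in[\Lambda/4,\Lambda]$. The matrix $E_\Lambda$ equals $(\Lambda/\Lambda')E_{\Lambda'}$ multiplied on the left by $(\wt L+\Lambda'I)(\wt L+\Lambda I)^{-1}$ and on the right by $(L+\Lambda'I)(L+\Lambda I)^{-1}$. Both factors are contractions, so \eqref{eq:grid} gives the second bound. The claim for $\norm\cdot_{[r]}$ follows from $\sum_{i\le r}i^{-1/2}\le2\sqrt r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eigen}]
\emph{Sketch.} Apply the $\sin\Theta$ theorem to the resolvents. Some estimated eigenvalues may cross the gap, so we cut at a fixed level first.

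All norms in this proof are $\norm\cdot_{[r]}$. Take $\Lambda=\lambda_{k'+1}$. In decreasing order, the $k$-th and $(k'+1)$-th eigenvalues of $R_\Lambda(L)$ differ by $x\ge(\Lambda-\lambda_k)/(4\Lambda)$. Let $P$ project onto the eigenvectors of $R_\Lambda(\wt L)$ whose eigenvalues are at least the midpoint of these two. Then
\[
\norm{(I-P)\Pi_k}\le2\norm{E_\Lambda}/x,\qquad\norm{P(I-\Pi_{k'})}\le2\norm{E_\Lambda}/x.
\]
If $\rank P\le k'$, then $P\preceq\wt\Pi_{k'}$ and the first bound suffices. Otherwise $P-\wt\Pi_{k'}$ is a projector of rank $\rank P-k'$. By a dimension count, $P(I-\Pi_{k'})$ has at least that many singular values equal to $1$. Hence $\norm{P-\wt\Pi_{k'}}\le2\norm{E_\Lambda}/x$. In both cases $\norm{(I-\wt\Pi_{k'})\Pi_k}\le4\norm{E_\Lambda}/x$, and Theorem~\ref{thm:denoise} finishes the proof.
\end{proof}

\subsection{Upper bounds}

\begin{lemma}[Playing in a subspace]\label{lem:play}
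Let $V$ be computed from $\wh L$ and have dimension at most $k$. Suppose $\E\norm\theta_\infty^2\le1$ and $\E\dist(\theta,V)^2\le n\nu^2$. With $\gamma$ tuned to $\nu$, Algorithm~\ref{alg} run in $V$ has
\[
\Reg(T)\le C\big(\log(nT)\sqrt{mkT}+m\nu T\big).
\]
\end{lemma}

\begin{proof}
This is the argument of \cite{fr}. Fix a round. Let $\star$ be its best arm, $f_a=\wh y_a-\theta_a$, and $h_a=\max_{a'}\wh y_{a'}-\wh y_a$. The conditional regret equals
\[
\sum_ap_ah_a+\sum_ap_af_a-f_\star-h_\star.
\]
The first sum is at most $m/(2\gamma)$. The second is at most $1/(2\gamma)+\frac\gamma2\sum_ap_af_a^2$. Also
\[
-f_\star\le\frac1{2\gamma p_\star}+\frac\gamma2p_\star f_\star^2\le\frac m{2\gamma}+h_\star+\frac\gamma2p_\star f_\star^2.
\]
So the conditional regret is at most $2m/\gamma+\gamma\sum_ap_af_a^2$.

Apply the regression bound with $w=U^\top\theta/\sqrt n$, which predicts the projection $\bar\theta$ of $\theta$ onto $V$. We have $\E\norm w_2^2\le1$ and $\E\max_ty_t^2\le C\log(2T)$. Moreover
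\[
\E(\bar\theta_{a_t}-\theta_{a_t})^2\le\E\sum_{a\in\mathcal A_t}(\bar\theta_a-\theta_a)^2\le m\nu^2.
\]
The reward noise is centered, so $\E\sum_tf_{a_t}^2\le m\nu^2T+Ck\log^2(nT)$. Optimizing $\gamma$ gives the claim.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:eigen} and~\ref{thm:regret}]
\emph{Sketch.} A reward with spread $r$ sees only the average of the $r$ largest squared principal sines.

Put $B=(I-\wt\Pi_k)\Pi_k$. The projectors have equal rank, so $\wt\Pi_k(I-\Pi_k)$ has the same singular values as $B$. Hence $\norm{\wt\Pi_k-\Pi_k}_{[r]}\le2\norm B_{[r]}$. Corollary~\ref{cor:eigen} gives $\E\norm B_{[r]}^2\le C\sqrt{\log n}\,\psi_r^2$, where the failure probability is absorbed because $\psi_r\ge1/n$. This proves the upper bound in Theorem~\ref{thm:eigen}.

The matrix $\E\theta\theta^\top$ has trace at most $n$ and eigenvalues at most $n/r$. By von Neumann's trace inequality and the independence of $\theta$ and $W$,
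\[
\E\norm{B\theta}_2^2\le n\,\E\norm B_{[r]}^2.
\]
So Lemma~\ref{lem:play} applies with $\nu=\zeta+C(\log n)^{1/4}\psi_r$. It also applies with $V=\R^n$ and $\nu=0$. Finally, $\Reg(T)\le2T$ always holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(a)]
\emph{Sketch.} A smooth reward nearly commutes with a low-pass kernel. It is therefore smooth on the graph whose weights are the squared entries of that kernel. Estimating this graph needs only Frobenius accuracy.

\emph{The kernel.} Let $Y=2R_\Lambda(L)-I$ and $\wt Y=2R_\Lambda(\wt L)-I$. The positive part of $Y$ is $\Phi=f(L)$, where $f(\lambda)=((\Lambda-\lambda)/(\Lambda+\lambda))_+$. It has rank at most $k$. Assumption~\ref{ass:local} gives
\[
|\Phi_{uv}|\le\kappa k/n,\qquad\norm{\Phi e_v}_2^2\ge k/(9\kappa n).
\]
Let $\wt\Phi$ be a positive semidefinite matrix of rank at most $k$ nearest to $\wt Y$ in Frobenius norm. Since $\Phi$ is the projection of $Y$ onto the positive semidefinite cone, and $\wt\Phi$ is at least as close to $\wt Y$ as $\Phi$ is,
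\[
\norm{\wt\Phi-\Phi}_F^2\le\norm{\wt\Phi-Y}_F^2-\norm{\Phi-Y}_F^2\le2\ip{\wt Y-Y,\wt\Phi-\Phi}.
\]
The difference $\wt\Phi-\Phi$ has rank at most $2k$. So Theorem~\ref{thm:denoise} gives
\begin{equation}\label{eq:phi}
\norm{\wt\Phi-\Phi}_F^2\le8k\norm{\wt Y-Y}_{[k]}^2\le Ck\,\frac\eps\Lambda\sqrt{\frac{\log n}k}.
\end{equation}

\emph{The commutator.} Let $\Theta=\operatorname{diag}(\theta)$. In the eigenbasis of $L$, the commutators $[\Phi,\Theta]$ and $[L,\Theta]$ have entries $(f(\lambda_i)-f(\lambda_j))\Theta_{ij}$ and $(\lambda_i-\lambda_j)\Theta_{ij}$. The function $f$ is nonincreasing and $2/\Lambda$-Lipschitz. Hence $\norm{[\Phi,\Theta]}_F^2\le-\frac2\Lambda\ip{[\Phi,\Theta],[L,\Theta]}$. In the node basis this reads
\[
\sum_{u,v}\Phi_{uv}^2(\theta_u-\theta_v)^2\le-\frac2\Lambda\sum_{u,v}\Phi_{uv}L_{uv}(\theta_u-\theta_v)^2\le\frac{4\kappa k}\Lambda\,\EE(\theta).
\]
Put $w_{uv}=\wt\Phi_{uv}^2$. Since $|\theta_u-\theta_v|\le2$,
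\begin{equation}\label{eq:energy}
\sum_{u,v}w_{uv}(\theta_u-\theta_v)^2\le\frac{8\kappa k}\Lambda\,\EE(\theta)+8\norm{\wt\Phi-\Phi}_F^2 .
\end{equation}

\emph{The subspace.} Let $d_u=\sum_vw_{uv}=\norm{\wt\Phi e_u}_2^2$. On the nodes with $d_u>0$, form $D=\operatorname{diag}(d_u)$ and $B=D^{-1/2}wD^{-1/2}$. By the Schur product theorem, $B\succeq0$. Let $P$ project onto the range of $\wt\Phi$. Then $\wt\Phi_{uu}^2=\ip{\wt\Phi e_u,Pe_u}^2\le d_uP_{uu}$, so $\operatorname{tr}B\le k$. Thus at most $2k$ eigenvalues of $B$ exceed $1/2$.

Let $V_0$ be $D^{-1/2}$ times the span of their eigenvectors. The matrix $I-B$ is the normalized Laplacian of $w$. Expanding $D^{1/2}\theta$ in its eigenvectors gives some $\bar\theta\in V_0$ with
\[
\sum_ud_u(\theta_u-\bar\theta_u)^2\le\sum_{u,v}w_{uv}(\theta_u-\theta_v)^2.
\]
Call $u$ light if $d_u<k/(36\kappa n)$. Obtain $V$ from $V_0$ by setting the light coordinates to zero. A light node has $\norm{(\wt\Phi-\Phi)e_u}_2^2\ge k/(36\kappa n)$ and contributes at most $1$ to the squared error. Therefore
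\[
\dist(\theta,V)^2\le\frac{36\kappa n}k\Big(\sum_{u,v}w_{uv}(\theta_u-\theta_v)^2+\norm{\wt\Phi-\Phi}_F^2\Big).
\]
Now use \eqref{eq:phi} and \eqref{eq:energy}. The regret bound follows from Lemma~\ref{lem:play}.
\end{proof}

\subsection{Lower bounds}

In this subsection the graph noise is Gaussian and the reward noise is standard Gaussian.

\begin{lemma}[Weak Gaussian observations]\label{lem:weak}
Let $\xi$ be uniform on $\{\pm1\}^s$, and let $Y=A\xi+G$ with $G$ independent and standard Gaussian. For every $w$,
\[
\E\big(\E[w^\top\xi\mid Y]\big)^2\le2\norm A^2\norm w_2^2.
\]
\end{lemma}

\begin{proof}
Let $a=\norm A$. The claim is trivial if $a=0$ or $a>1$. Otherwise $Y$ can be simulated from $Y'=a\xi+G'$, with $G'$ standard Gaussian, by applying $A/a$ and adding independent Gaussian noise. By Jensen's inequality it suffices to condition on $Y'$. The variables $\E[\xi_i\mid Y']=\tanh(aY'_i)$ are independent and centered. Each has second moment at most $a^2(1+a^2)\le2a^2$.
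\end{proof}

The next lemma concerns priors of the following form. The vectors $\xi_1,\xi_2,\dots$ are independent and uniform on $\{\pm1\}^s$, and $\alpha$ is an independent random variable.
\begin{itemize}
\item At least $n/8$ nodes are \emph{marked}. A marked node $v$ has $\theta_v=w_v^\top\xi_{j(v)}$, where $w_v$ is determined by $\alpha$ and $\norm{w_v}_2=h$. The other rewards are determined by $\alpha$.
\item Each index $j$ serves at most $n_0$ nodes, and at most half of the marked nodes.
\item $L$ is a function of the $\xi_j$. It is affine in each $\xi_j$ when the others are fixed, and the linear part $\mathcal D_j$ satisfies
$\frac n{\eps^2}\,\E\sup_{\norm x_2=1}\norm{\mathcal D_jx}_F^2\le\mathcal I$.
\end{itemize}

\begin{lemma}[Hidden signs force regret]\label{lem:signs}
There is $c_m>0$ with the following property. Suppose $\mathcal I+h^2Tn_0/n\le c_m$, and let $\GG$ be an event of probability at least $1-c_m$ determined by the $\xi_j$. Then for every learner, the regret multiplied by $\mathbf 1_\GG$ has expectation at least $c_mhT$.
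\end{lemma}

\begin{proof}
Give the learner $\alpha$ and a fresh noisy reward for every entry of every past candidate list. This can only help, and it makes the observations nonadaptive. With probability at least $8^{-m}/2$, all candidates in round $t$ are marked and the first two, $u$ and $v$, have different indices. Condition on such a list.

A Rademacher sum $Z$ has $\E Z^4\le3(\E Z^2)^2$, and hence $\E|Z|\ge(\E Z^2/3)^{1/2}$. So
\[
\E\max_{a\in\mathcal A_t}\theta_a\ge\tfrac12\E|\theta_u-\theta_v|\ge0.4h.
\]
Fix a candidate $a$. Condition on $\alpha$, on the past lists, and on all sign vectors except $\xi_{j(a)}$. The data then form a Gaussian linear observation of $\xi_{j(a)}$. Its matrix $A$ has $\E\norm A^2\le\mathcal I'=\mathcal I+h^2mTn_0/n$. The learner's choice depends only on the data and its own randomness. So Lemma~\ref{lem:weak} gives $\E[\theta_a\mathbf 1\{a_t=a\}]\le h\sqrt{2\mathcal I'}$, and $\E\theta_{a_t}\le mh\sqrt{2\mathcal I'}$.

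By Cauchy--Schwarz, the complement of $\GG$ accounts for at most $2mh\sqrt{\Pr(\GG^c)}$ of the regret in this round. For small $c_m$, at least $h/4$ remains. Regret is nonnegative on all other lists, and summing over $t$ completes the proof.
\end{proof}

\paragraph{The hard graph.}
The graph has many components. Inside each, nonnegative weights leave just enough room for a generic perturbation of the eigenspace. Let $0<\delta\le c\min\{\psi_r,(\log n)^{-1/2}\}$, and set
\[
r'=\max\{1,\lfloor r/4\rfloor\},\quad
g=\min\Big\{r',\Big\lceil\frac\eps\Lambda\sqrt{r'}\Big\rceil\Big\},\quad
s=\Big\lfloor\frac{r'}g\Big\rfloor,\quad
b=\Big\lfloor\frac n{8gs}\Big\rfloor,\quad
\beta=\frac{2\Delta}\Lambda\le\frac12.
\]
Then $r/16\le gs\le r'$ and $n/16\le gsb\le n/8$. We will use the two inequalities
\begin{equation}\label{eq:two}
g\Delta^2\delta^2/\eps^2\le2c^2,\qquad4\beta\delta\sqrt s\le1 .
\end{equation}
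The first follows from $g\le1+\eps\sqrt r/\Lambda$ and the two bounds in $\psi_r$. The second is immediate if $s=1$. If $s>1$, then $g\ge\eps\sqrt{r'}/\Lambda$, so $s\le\Lambda\sqrt r/\eps$ and $4\beta\delta\sqrt s\le8c$.

There are $g$ main components, each with $4sb$ nodes. A component has $2s$ blocks $(i,\pm)$ of $b$ \emph{anchors}, for $i\in[s]$. It also has $sb$ pairs $(j,\pm)$ of \emph{test nodes}. Each pair has its own uniform sign vector $\xi_j\in\{\pm1\}^s$.

Let $Z=Z_0+Z_1$. The matrix $Z_0$ has row $\pm e_i^\top$ at the anchors in $(i,\pm)$. The matrix $Z_1$ has row $\pm\delta\xi_j^\top/\sqrt s$ at the test node $(j,\pm)$. Their other rows are zero. Let $F$ be the following symmetric stochastic matrix. From an anchor, it moves to a uniform anchor with the same $i$. From a test node, it moves to a uniform test node with probability $1/2$, and otherwise to a uniform node of the same pair. On the component, put
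\[
M=(1-\beta)\frac{\mathbf 1\mathbf 1^\top}{4sb}+\beta F+\frac\beta{2b}ZZ^\top .
\]
At least $n/2$ nodes remain. Split them into $k-g(2s+1)\ge1$ nonempty groups, and let $M$ average within each group. Finally, put $L=\Lambda(I-M)$.

Let $\GG$ be the event that, in every component, $\norm{Z_1}^2\le b/2$ and $|\xi_j^\top\xi_{j'}|\le\sqrt s/\delta$ for all $j\ne j'$. Hoeffding's inequality and $1/4$-nets of the two spheres give
\[
\Pr(\GG^c)\le n^2e^{-1/(2\delta^2)}+n\,81^{sb}e^{-sb/(32\delta^2)}.
\]
This is as small as we wish when $c$ is small. The same net bound gives $\E\norm{Z_1}^2\le C\delta^2b$ for each component. We now check three properties.

\emph{It is a graph.} The rows of $M$ sum to $1$, since $Z^\top\mathbf 1=0$. Negative entries of $\beta ZZ^\top/(2b)$ between anchors, or within a test pair, are covered by $\beta F$. On $\GG$, every other off-diagonal entry has size at most $\beta\delta/(2b\sqrt s)$. By \eqref{eq:two} this is at most $1/(8sb)$, which the first term of $M$ covers. So $M\ge0$ entrywise on $\GG$. Then $L$ is the normalized Laplacian of the regular graph with weights $(1-\Lambda)I+\Lambda M$.

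\emph{It has the required gap.} Split the functions on a component into those that are even and odd under exchanging $+$ and $-$. On even functions, $ZZ^\top$ vanishes. There $M$ has one eigenvalue $1$, has $s$ eigenvalues $\beta$, and has all others in $[0,\beta/2]$. On odd functions, $M=\beta ZZ^\top/(2b)$. Since $Z^\top Z=2bI+Z_1^\top Z_1$, this has $s$ eigenvalues at least $\beta$ and the rest zero. In total, exactly $k$ eigenvalues of $M$ are at least $\beta$, and the rest lie in $[0,\beta/2]$. So Assumption~\ref{ass:gap} holds on $\GG$, and the range of $Z$ lies in the bottom-$k$ eigenspace of $L$.

\emph{It hides the signs.} Let $d=e_{(j,+)}-e_{(j,-)}$, and let $Z_{-j}$ be $Z$ with the rows of pair $j$ set to zero. Since $\norm{\xi_j}_2^2=s$ is constant, $L$ is affine in $\xi_j$, with
\[
\mathcal D_jx=-\frac{\Delta\delta}{b\sqrt s}\big(d\,x^\top Z_{-j}^\top+Z_{-j}x\,d^\top\big).
\]
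For unit $x$, we have $\norm{\mathcal D_jx}_F^2\le4\Delta^2\delta^2(2b+\norm{Z_1}^2)/(b^2s)$. By $n\le16gsb$ and \eqref{eq:two}, we may take
\[
\mathcal I=Cg\Delta^2\delta^2/\eps^2\le2Cc^2.
\]
From now on $Z,Z_0,Z_1$ denote the $n\times gs$ block matrices formed from all components.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:eigen}]
\emph{Sketch.} An accurate projector would reveal $Z_1$, which the data barely determine.

Take $\delta=c\min\{\psi_r,(\log n)^{-1/2}\}$, and note that $\norm{Z_1}_F^2=2gsb\delta^2$ is deterministic. Apply Lemma~\ref{lem:weak} to each sign, conditionally on the other pairs. It shows that every estimator $\wh Z_1$ has
\[
\E\norm{\wh Z_1-Z_1}_F^2\ge(1-2\mathcal I)\norm{Z_1}_F^2.
\]
Restricting $\wh Z_1$ to the support of $Z_1$ and clipping it to $[-\delta/\sqrt s,\delta/\sqrt s]$ only reduces the error. It also bounds the squared error by $4\norm{Z_1}_F^2$. So for small $c$, every estimator has
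\[
\E\big[\norm{\wh Z_1-Z_1}_F^2\mathbf 1_\GG\big]\ge\tfrac12\norm{Z_1}_F^2.
\]
The columns of $Z_0$ are odd, so $\Pi_kZ_0=Z(Z^\top Z)^{-1}Z^\top Z_0$. The test rows of this matrix form $Z_1(I+Z_1^\top Z_1/(2b))^{-1}$. On $\GG$ this is within $\norm{Z_1}_F/4$ of $Z_1$ in Frobenius norm. Take $\wh Z_1$ to be the test rows of $\wh\Pi Z_0$. The triangle inequality gives
\[
\E\big[\norm{(\wh\Pi-\Pi_k)Z_0}_F^2\mathbf 1_\GG\big]\ge\tfrac19\norm{Z_1}_F^2.
\]
Since $Z_0^\top Z_0=2bI$ and $gs\le r$, we have $\norm{(\wh\Pi-\Pi_k)Z_0}_F^2\le2br\norm{\wh\Pi-\Pi_k}_{[r]}^2$. Hence some graph in $\GG$ has
\[
\E\norm{\wh\Pi-\Pi_k}_{[r]}^2\ge\frac{gs\delta^2}{9r}\ge\frac{\delta^2}{144}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:regret}]
\emph{Sketch.} Apply Lemma~\ref{lem:signs} once for each of $\psi_r$, $k$ and $\zeta$.

Use the hard graph with $\delta=c_m'\min\{\psi_r,(\log n)^{-1/2},\sqrt{n/T}\}$, where $c_m'$ is small. Let $\theta=Z\alpha/3$ with $\alpha$ uniform on $\{\pm1\}^{gs}$. For each fixed graph in $\GG$, the reward lies in the eigenspace and
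\[
\E\theta\theta^\top=ZZ^\top/9\preceq(5b/18)I\preceq(n/r)I.
\]
The test rewards are sub-Gaussian with variance proxy $\delta^2/9$, so $\E\norm\theta_\infty^2\le(1+C\delta^2\log n)/9\le1$. Thus Assumption~\ref{ass:reward} holds with no tail. Mark the test nodes, so that $h=\delta/3$ and $n_0=2$. Lemma~\ref{lem:signs} gives a graph in $\GG$ with regret at least
\[
c_m\min\{\psi_rT,\ T/\sqrt{\log n},\ \sqrt{nT}\}.
\]

Next let $M$ average within $k$ known groups of nearly equal size, and put $L=\Lambda(I-M)$. Then $\mathcal I=0$. Give each group an independent reward $\pm h$, with $h=c_m'\min\{1,\sqrt{k/T}\}$. This satisfies Assumption~\ref{ass:reward} and forces regret $c_m\min\{T,\sqrt{kT}\}$. Alternatively, give each node an independent reward $\pm h$, with $h=c_m'\min\{1,\zeta,\sqrt{n/T}\}$. This also satisfies the assumption and forces regret $c_m\min\{T,\zeta T,\sqrt{nT}\}$. The largest of the three bounds is at least $c_m\mathfrak R/\sqrt{\log n}$, after decreasing $c_m$.
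\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(b)]
\emph{Sketch.} Hide which of two cliques each node belongs to.

Split the nodes into $k/2$ groups of size $N=2n/k$, and split each group into pairs $(j,\pm)$. Put $\theta_{(j,\pm)}=\pm\xi_j$ for independent uniform signs $\xi_j$. On each group let $M=(\mathbf 1\mathbf 1^\top+\theta\theta^\top)/N$, and put $L=\Lambda(I-M)$. The graph is a union of $k$ equal cliques, and $\theta$ is constant on each. So $\kappa=1$ and $\EE(\theta)=0$. The matrix $L$ is affine in $\xi_j$, with $\norm{\mathcal D_j}_F^2\le4\Lambda^2/N$. Lemma~\ref{lem:signs} applies with $\mathcal I=2k\Lambda^2/\eps^2$, $h=1$ and $n_0=2$.
\end{proof}

\subsection{Computational hardness}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Sketch.} A good learner identifies the reward level of clique nodes but not of isolated nodes. This narrows the search for a planted clique to a set small enough for a spectral test.

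\emph{The family.} Put
\[
s=\lceil N^{1/2-\tau}\rceil,\qquad q=\lceil N^{3\tau}\rceil,\qquad h=\lceil N^{1/2+\tau+2\omega}\rceil,\qquad B=N-s.
\]
The graph consists of $k=2hq$ disjoint $s$-cliques and $qB$ isolated nodes, with arbitrary labels. Let $L=I-A/(s-1)$, so $\lambda_k=0$ and $\lambda_{k+1}=1$. There are $q$ reward levels, and level $\ell$ has value $(\ell-(q+1)/2)/q$. Assign $2h$ cliques and $B$ isolated nodes to each level, uniformly at random. Rewards are observed without noise.

We have $\E\theta\theta^\top\preceq sI\preceq(n/k)I$ and $\zeta^2=qB/n\asymp N^{-2\omega}$. Also $\eps=3\sqrt n/(s-1)$, which gives $\psi_k=O(s^{-1/4})=O(N^{-\omega})$. Finally, $\sqrt{k/T}\asymp N^{-3/16+2\tau+\omega}\le N^{-\omega}$. Theorem~\ref{thm:regret} therefore gives regret $\wt O(TN^{-\omega})$.

\emph{The reduction.} Suppose a polynomial-time learner has regret at most $T/(1000q^2)$ on this family for all large $N$. Given an input graph on $N$ nodes, delete each edge with probability $1/3$. In the planted case the edge probabilities become $2/3$ inside the clique and $1/3$ elsewhere. These are the probabilities produced by flips at rate $1/3$.

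Draw a level $\ell^\star$ uniformly. Let the input nodes serve as the $B$ isolated nodes of level $\ell^\star$ together with one clique of that level. Generate all other nodes and observed edges, and permute the labels at random. In each level, choose $h$ of the generated cliques at random as \emph{reference} cliques, and let $U$ be their union. Every input node has level $\ell^\star$, so the reduction knows $\theta$.

In the planted case this is exactly a randomly labeled instance of the family. Given the instance and $U$, the planted clique is uniform among the non-reference cliques. In particular, $\ell^\star$ is uniform and independent of the instance and $U$.

Simulate the learner until just before a uniformly random round $t\le T$, and freeze its state and randomness. This fixes its choice on every ordered pair of nodes. Let $e_v(\ell)$ be $1/n$ times the total regret of its choices on the pairs $(v,u)$ with $u\in U$, computed as if $v$ had level $\ell$. Put
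\[
\Gamma_v=\{\ell:e_v(\ell)<1/(8q^2)\},\qquad S=\{\text{input nodes }v:\ \ell^\star\in\Gamma_v\}.
\]
Each level has at least $n/(4q)$ nodes in $U$. If $\ell'\ge\ell+2$, every such node of level $\ell+1$ adds at least $1/(qn)$ to $e_v(\ell)$ or to $e_v(\ell')$. So $e_v(\ell)+e_v(\ell')\ge1/(4q^2)$, and $|\Gamma_v|\le2$.

\emph{In the planted case, $S$ keeps half of the clique.} The average of $e_v$ over all $v$, evaluated at the true levels, has expectation at most $1/(1000q^2)$. Non-reference cliques contain at least $n/4$ nodes. By Markov's inequality, the expected fraction of the planted clique outside $S$ is at most $0.032$. So $S$ contains half of it with probability at least $0.93$.

\emph{In the planted case, $S$ is small.} Condition on the true and observed graphs, the clique levels, $U$, and the learner's history and randomness. These determine every $\Gamma_v$. At most $2T$ isolated nodes have been offered, and the levels of the rest are exchangeable. Each of the rest has its level in $\Gamma_v$ with probability at most $2B/(qB-2T)\le4/q$. So in expectation at most $4B+2T\le5N$ isolated nodes have their level in $\Gamma_v$. Since $\ell^\star$ is uniform and independent, $S$ contains at most $5N/q$ isolated nodes in expectation. Hence $|S|\le x:=s+50N/q$ with probability at least $0.9$.

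\emph{The test.} Accept if $|S|\le x$ and the $\pm1$ adjacency matrix of the input on $S$ has an eigenvalue at least $s/2-1$. In the planted case this happens with probability at least $0.8$. For $G(N,1/2)$, take a union bound over all sets of size at most $x$ and over $1/4$-nets of their spheres. With high probability, every such principal submatrix has norm $O(\sqrt{x\log N})$. This is $o(s)$, because $x=O(N^{1-3\tau})$. So the test accepts with probability $o(1)$ in the null case, contradicting the conjecture.
\end{proof}

\section{Limitations}

The estimator is a statistical construction, and we report no experiments. It needs the noise level, and it uses the randomness of the noise. When the flip probability tends to zero, Assumption~\ref{ass:noise} is valid but pessimistic. The information-theoretic lower bounds use Gaussian noise on weighted graphs, so they do not determine the rate for flips of unweighted graphs.

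The regret bounds treat the candidate sets as uniformly random and do not optimize the dependence on their size. The matching rates assume $\Delta\le\Lambda/4$, and faster rates may be possible when $\lambda_k\ll\lambda_{k+1}$. Theorem~\ref{thm:smooth} is shown to be sharp only in its noise threshold. Logarithmic gaps remain between the upper and lower bounds.

\end{document}
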